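# DISPLACEMENT SKETCHING ATTAINS THE MINIMAX QUERY COMPLEXITY OF MUON-STYLE ZEROTH-ORDER OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subspace ZO-Muon methods train an $m\times n$ weight matrix, $m\le n$, by taking rank-$r$ orthogonalized steps computed from function values. The convergence theorem for the recent method DAZM controls only the gradient projected onto the current search bases, and two of its terms need not vanish. Under the same three assumptions, we give a method that drives the gradient projected onto the *best* rank-$r$ bases below $\epsilon$ using

$$O\!\left(n\left[\frac{rLH}{\epsilon^2}+\frac{r^{3/2}LH\sigma}{\epsilon^3}+\frac{r^2\sigma^2}{\epsilon^2}\right]\right)$$

function evaluations in expectation. Here $L$ is the sample-wise spectral smoothness constant, $H$ is the initial gap, and $\sigma^2$ is the gradient variance. The dimension factor is $n$ rather than the $mn$ of existing variance-reduced zeroth-order methods, although no gradient is assumed to have low rank. For sufficiently large $n$, we prove a lower bound that matches all three terms up to universal constants. More generally, we determine the minimax complexity for a family of stationarity measures that includes the Ky Fan, nuclear and Frobenius norms.

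## 1 INTRODUCTION

Zeroth-order (ZO) methods fine-tune a model using loss values alone (Malladi et al., 2023). Their main cost is the number of evaluations, which in classical analyses grows with the number of parameters. Several recent methods respond by searching a low-rank subspace and applying the orthogonalized update of Muon (Jordan et al., 2024) inside it (Lang et al., 2026; Chen & Ma, 2026).

Our starting point is DAZM (Anonymous, 2026), which adapts two-sided rank-$r$ bases $U_t,V_t$ using past parameter displacements. Theorem 1 of that paper assumes sample-wise spectral smoothness, bounded variance and a bounded initial gap. Up to lower-order terms and the orthogonalization error, it states

$$\frac1T\sum_{t<T}\mathbb E\|U_t^\top\nabla F(W_t)V_t^\top\|_*=O\!\left(\sqrt{rLH}\,T^{-1/4}+\sqrt{r\Theta}+\sqrt r\,T^{1/4}\Gamma_{1,T}\right).\tag{1}$$

Here $\Theta$ is an assumed bound on the estimation error, and $\Gamma_{1,T}$ measures the effect of changing bases. The left side can vanish at a nonstationary point, because the bases may miss the gradient. On the right, $\Gamma_{1,T}$ is left unbounded. We therefore ask how many evaluations are needed, under the same assumptions, to make the projected gradient small for *every* choice of bases.

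We answer this question with *Displacement-Sketched ZO-Muon* (DSZM). Spectral smoothness bounds the nuclear norm of the change in each sample gradient over one step. We call this change the *gradient displacement*. It can be estimated almost without bias from $O(n)$ evaluations on average, even when it has full rank. Our contributions are as follows.

- We prove that DSZM converges in the strongest version of the measure in (1), with no error floor and no refresh term. Its query complexity scales as $n\epsilon^{-3}$ (Theorem 1).
- We prove a matching lower bound for randomized algorithms that may reuse samples without limit. No logarithmic factor separates the two bounds (Theorem 2).
- We extend both bounds to a two-parameter family of norms. For the Frobenius norm, variance reduction improves the order of the complexity only once $\sigma/\epsilon$ exceeds the order of $\sqrt m$.

## 2 RELATED WORK

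**Zeroth-order Complexity.** In dimension $d$, ZO-SGD needs $O(d\epsilon^{-4})$ evaluations (Ghadimi & Lan, 2013). Recursive variance reduction (Nguyen et al., 2017) lowers this to $O(d\epsilon^{-3})$ for smooth samples (Fang et al., 2018; Ji et al., 2019). For plain Gaussian steps, curvature-trace conditions can replace $d$ by an effective dimension (Malladi et al., 2023; Akiyama, 2026). Our Lemma 2 is a simple estimate of that kind, and we claim no novelty for it.

**Low-rank Gradient Estimation.** Lang et al. (2026) analyze ZO-Muon for a fixed projection. The bound of Chen & Ma (2026) retains a momentum-tracking error. Allen et al. (2026) use $O(k(m+n))$ queries per step for deterministic objectives whose gradients are assumed to be close to rank $k$. Unbiased low-rank approximation is studied by Barnes et al. (2025), given an SVD, and by Epperly (2025), from matrix-vector products. Our estimator combines the randomized range finder of Halko et al. (2011) with the random truncation of Rhee & Glynn (2015).

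**Gradient-orthogonalized Methods.** The rank-$r$ polar step that we use is the Fanion update of Kravatskiy et al. (2025). Qian et al. (2025) analyze first-order Muon with variance reduction. Zhang & Lin (2026) and Hübler et al. (2026) prove first-order lower bounds in this geometry.

**Lower Bounds.** We use the randomly rotated chains of Carmon et al. (2020) and the noise-dependent rescaling of Arjevani et al. (2023). ZO lower bounds that multiply dimension and accuracy costs are due to Zhang et al. (2026) on balls and Xia & Yuan (2026) on the whole space. Our construction shares the architecture of Xia & Yuan: a chain, a gated workspace with a hidden center, and a stagewise simulation. Their $\Omega(d\epsilon^{-4})$ bound imposes smoothness only on the population loss. We need every sample to be smooth, and in the spectral norm.

## 3 PRELIMINARIES

### 3.1 ZEROTH-ORDER ORACLE

We minimize $F(W)=\mathbb E_\xi F(W;\xi)$ over $W\in\mathbb R^{m\times n}$, with $m\le n$ after transposing if necessary. An algorithm draws independent samples and learns about them only by evaluating $F(W;\xi)$ at points of its choice. Each evaluation is one *query*. As in DAZM, a sample may be evaluated several times. The letters $c,C$ denote positive universal constants that may change between occurrences.

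For a standard Gaussian matrix $Z$ and a fresh sample $\xi$, the two-query estimator is

$$\widehat G(W)=\frac{F(W+\mu Z;\xi)-F(W;\xi)}{\mu}\,Z.\tag{2}$$

A *ZO-SGD step* is $W\leftarrow W-\alpha\widehat G(W)$.

### 3.2 STATIONARITY OVER ALL SUBSPACES

Let $s_1(X)\ge s_2(X)\ge\cdots$ be the singular values of $X$. For $p\in[1,2]$ and $1\le r\le m$, define

$$\|X\|_{p,r}=\Big(\sum_{i\le r}s_i(X)^p\Big)^{1/p},\qquad b=r^{1/p-1/2}\in[1,\sqrt r].$$

Then

$$\|X\|_{p,r}\le b\|X\|_F,\qquad \|X\|_{p,r}\le b\sqrt r\,\|X\|_{\rm op}.\tag{3}$$

The main case is the Ky Fan norm

$$\|X\|_{1,r}=\max\{\|U^\top XV^\top\|_*:\ U^\top U=VV^\top=I_r\},$$

which dominates the measure in (1). For $r=m$, the choices $p=1$ and $p=2$ give the nuclear and Frobenius norms.

## 4 METHODS

### 4.1 FROM PARAMETER DISPLACEMENTS TO GRADIENT DISPLACEMENTS

DSZM maintains an estimate $M$ of the full gradient. Let $U$ and $V$ hold its leading $r$ left and right singular vectors, as columns and rows respectively. The update direction is

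$$D(M)=U\,\mathrm{diag}\Big(\big(s_i(M)/\|M\|_{p,r}\big)^{p-1}\Big)_{i\le r}V,\qquad D(0)=0.$$

For $p=1$ this is the rank-$r$ polar direction $UV$. Von Neumann's trace inequality and Hölder's inequality give, for all $X$,

$$\|D(M)\|_{\rm op}\le1,\qquad\langle M,D(M)\rangle=\|M\|_{p,r},\qquad|\langle X,D(M)\rangle|\le\|X\|_{p,r}.\tag{4}$$

After a step $W'=W-\eta D(M)$, we update $M$ using gradient displacements $\Delta=\nabla F(W';\xi)-\nabla F(W;\xi)$. Assumption 1 below gives $\|\Delta\|_*\le L\eta$.

### 4.2 SKETCHING A DISPLACEMENT

For unit vectors $u,v$, take forward differences of radius $\mu$ along $uv^\top$ at $W'$ and at $W$, and subtract. This *probe* uses four queries and returns $u^\top\Delta v$ with error at most $L\mu$. Other vectors are handled by rescaling.

The sketch builds approximations of $\Delta$ of ranks at most $4,16,64,\dots$, ending with an entrywise reconstruction. Before each level it estimates the remaining error and decides at random whether to continue. It divides each correction by the probability of reaching it. The nuclear-norm bound makes both the expected cost and the variance summable over levels. Algorithm 2 in Appendix A gives the details.

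### 4.3 DISPLACEMENT-SKETCHED ZO-MUON OPTIMIZATION

Every $\nu$ steps, DSZM rebuilds $M$ by averaging (2). This snapshot has to be accurate only in operator norm, so it costs a factor $n$ rather than $mn$. Its error also depends on $\|\nabla F\|_F$, which can be much larger than $\|\nabla F\|_{p,r}$. A short run of ZO-SGD before each snapshot pays for that term. The run has geometric length, a device due to Lei & Jordan (2017).

**Algorithm 1 (DSZM).** Given $X_0$, repeat for $t=0,\dots,T-1$:

1. If $\nu$ divides $t$, draw a geometric variable $\tau\in\{0,1,\dots\}$ with mean $S$. Obtain $W_t$ from $X_t$ by $\tau$ ZO-SGD steps. Let $M_t$ be the average of $B$ independent copies of $\widehat G(W_t)$.
2. Otherwise, set $W_t=X_t$. For $N$ fresh samples, sketch $\nabla F(W_t;\xi)-\nabla F(W_{t-1};\xi)$ by Algorithm 2 with $\Lambda=L\eta$. Add the average of these sketches to $M_{t-1}$ to obtain $M_t$.
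3. Set $X_{t+1}=W_t-\eta D(M_t)$.

Return $W_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.

### 4.4 CONVERGENCE ANALYSIS

We keep the three assumptions of Anonymous (2026).

**Assumption 1 (Spectral smoothness of samples).** Almost surely, $\|\nabla F(W;\xi)-\nabla F(W';\xi)\|_*\le L\|W-W'\|_{\rm op}$ for all $W,W'$.

**Assumption 2 (Gradient noise).** For all $W$, we have $\mathbb E\nabla F(W;\xi)=\nabla F(W)$ and $\mathbb E\|\nabla F(W;\xi)-\nabla F(W)\|_F^2\le\sigma^2$.

**Assumption 3 (Initial gap).** $F(X_0)-\inf F\le H$.

**Theorem 1 (Convergence of DSZM).** *Let Assumptions 1–3 hold and let $T\ge1$. With $c_0$ from Lemma 2, set*

$$\eta=\sqrt{\frac H{LT}},\qquad q=\Big\lceil\frac{\sqrt r}b+\frac{\sqrt r\,\sigma}{L\eta}\Big\rceil,\qquad\nu=\min\{q,T\},\qquad0<\mu\le\frac{\eta}{\nu n^3},$$

$$N=\lceil b^2\nu\rceil,\qquad B=\lceil nb^2q^2\rceil,\qquad\alpha=\frac{c_0}{Ln},\qquad S=\frac{n\nu r}{c_0q^2}.$$

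*Then DSZM makes at most $Cnb^2(Tq+q^2)$ queries in expectation, and*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(W_t)\|_{p,r}\le C\sqrt{\frac{LH}T}.\tag{5}$$

*In particular, let $p=1$, $\epsilon^2\le LH$ and $T=\lceil C^2LH/\epsilon^2\rceil$. The output satisfies $\mathbb E\|\nabla F(\widehat W)\|_{1,r}\le\epsilon$, and the expected number of queries is*

$$O\!\left(n\left[\frac{rLH}{\epsilon^2}+\frac{r^{3/2}LH\sigma}{\epsilon^3}+\frac{r^2\sigma^2}{\epsilon^2}\right]\right).\tag{6}$$

**Remark 1 (Comparison with earlier guarantees).** The table lists the leading term as $\epsilon\to0$. We converted the Euclidean bounds using (3) and the Frobenius smoothness implied by Assumption 1.

| Method | Quantity bounded by $\epsilon$ | Queries |
|---|---|---|
| DAZM, fixed bases | projected gradient | $r^3L^2H^2\sigma^2\epsilon^{-6}$ |
| **DSZM, fixed bases** | projected gradient | $r^{5/2}LH\sigma\epsilon^{-3}$ |
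| ZO-SGD (Ghadimi & Lan, 2013) | Ky Fan norm | $mn\,r^2LH\sigma^2\epsilon^{-4}$ |
| ZO-SPIDER (Fang et al., 2018) | Ky Fan norm | $mn\,r^{3/2}LH\sigma\epsilon^{-3}$ |
| **DSZM** | Ky Fan norm | $n\,r^{3/2}LH\sigma\epsilon^{-3}$ |

The second row applies Theorem 1 to the $r\times r$ problem $Y\mapsto F(X_0+UYV)$. One could also run SPIDER with polar steps and coordinatewise differences. The usual calculation then gives $mn\,rLH\sigma\epsilon^{-3}$, which exceeds the last row by a factor $m/\sqrt r\ge\sqrt m$.

The first row also relies on the estimator condition (33) of Anonymous (2026), which does not follow from Assumptions 1–3. For $\sigma=0$ and $\mu\to0$, its bound $\Theta$ tends to zero. The mean squared error with $N$ directions instead tends to $(r^2+1)\|U^\top\nabla FV^\top\|_F^2/N$. Theorem 1 needs no such condition.

To state the next theorem, consider all algorithms whose output satisfies $\mathbb E\|\nabla F(\widehat W)\|_{p,r}\le\epsilon$ on every instance obeying Assumptions 1–3. Let $\mathcal Q$ be the infimum of their worst-case expected query counts. Write

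$$T_\epsilon=\frac{LH}{\epsilon^2},\qquad\kappa=\frac\sigma\epsilon,\qquad\mathcal R=nb^2\Big[T_\epsilon+T_\epsilon\min\{b^2\kappa^2,\sqrt r\,\kappa\}+r\kappa^2\Big].$$

**Theorem 2 (Minimax query complexity).** *There is a universal $C_0$ such that the following holds for all $p\in[1,2]$, $1\le r\le m\le n$ and $\sigma\ge0$. If $T_\epsilon\ge C_0r/b^2$, then $\mathcal Q\le C\mathcal R$. If, in addition,*

$$n\ge C_0\,\frac{b^2T_\epsilon}{r}\,\log\big(n(2+\kappa)\big),\tag{7}$$

*then $\mathcal Q\ge c\mathcal R$.*

**Remark 2 (When variance reduction helps).** For $p=1$ we have $b^2=r$, and $\mathcal R$ has the order of (6). Thus DSZM is optimal at every rank and noise level in the range of Theorem 2. For the Frobenius norm, the theorem gives

$$\mathcal Q\asymp n\Big[T_\epsilon+T_\epsilon\min\{\kappa^2,\sqrt m\,\kappa\}+m\kappa^2\Big].$$

In that norm, ZO-SGD is optimal for $\kappa\le\sqrt m$, even though every sample is smooth. DSZM is optimal for $\kappa\ge\sqrt m$.

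## 5 CONCLUSION

Under the assumptions used to analyze DAZM, we determined the query complexity of stationarity over all rank-$r$ subspaces. The guarantee is for a new algorithm, and we do not claim that DAZM itself attains it. DSZM stores an $m\times n$ estimate, as first-order Muon does, so it uses more memory than DAZM. It also takes full-rank ZO-SGD steps before its snapshots. The analysis assumes exact function values and known $L,H,\sigma$, and the lower bound requires (7). We report no experiments.

## AI USE STATEMENT

An AI system derived the results and wrote this paper. The proofs have not been formally verified.

# APPENDIX

## A ALGORITHM

**Algorithm 2 (Displacement sketch).** The input is probe access to a matrix $\Delta$ with $\|\Delta\|_*\le\Lambda$. We describe the case $\Lambda=1$. In general, divide each probe by $\Lambda$ and multiply the output by $\Lambda$.

Let $J$ be the least positive integer with $4^J\ge m$. Set $\phi=m^{-1/2}$, $A_0=\widehat\Delta=0$ and $\pi_0=1$. Draw $\upsilon$ uniformly from $[0,1]$. For $j=0,\dots,J-1$:

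1. Draw a standard Gaussian $\Omega'\in\mathbb R^{n\times3}$ and probe the entries of $\Delta\Omega'$, obtaining $Y'$. Set
$$\hat e_j=\|Y'-A_j\Omega'\|_F+n^{-3/2}\|\Omega'\|_F+\phi.$$
2. Set $\pi_{j+1}=\min\{\pi_j,2^{-j}\hat e_j\}$. If $\upsilon>\pi_{j+1}$, leave the loop.
3. If $j+1=J$, probe all entries of $\Delta$ to obtain $A_J$. Otherwise, draw a standard Gaussian $\Omega\in\mathbb R^{n\times4^{j+1}}$ and probe the entries of $\Delta\Omega$, obtaining $Y$. Let $Q$ be an orthonormal basis of the range of $Y$. Probe the entries of $Q^\top\Delta$ and multiply the result on the left by $Q$ to obtain $A_{j+1}$.
4. Add $(A_{j+1}-A_j)/\pi_{j+1}$ to $\widehat\Delta$.

Return $\widehat\Delta$.

## B AUXILIARY LEMMAS

We use the following standard facts. For (F2) and (F3), see Halko et al. (2011). For (F5), see Milman & Schechtman (1986).

- **(F1)** A 1-Lipschitz function of a standard Gaussian vector has variance at most 1. It exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
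- **(F2)** A standard Gaussian $m\times n$ matrix has $\mathbb E\|Z\|_{\rm op}\le\sqrt m+\sqrt n$. With (F1), this gives $\mathbb E\|Z\|_{\rm op}^k\le Cn^{k/2}$ for $m\le n$ and $k\le6$.
- **(F3)** A standard Gaussian $k\times4k$ matrix has $\mathbb E\|\Omega^\dagger\|_F^2=k/(3k-1)\le1/2$.
- **(F4)** If $u$ is uniform on the unit sphere of $\mathbb R^d$ and $\|v\|\le1$, then $\Pr(\langle u,v\rangle>t)\le e^{-dt^2/2}$.
- **(F5, Dvoretzky–Milman)** Suppose a norm on $\mathbb R^d$ has maximum at most $b$ and mean $M$ on the Euclidean unit sphere. Then it is at least $\frac M2\|\cdot\|_2$ on some subspace of dimension at least $cd(M/b)^2$.

Integrating Assumption 1 gives, for both $f=F(\cdot;\xi)$ and $f=F$,

$$|f(W+Y)-f(W)-\langle\nabla f(W),Y\rangle|\le\tfrac L2\|Y\|_{\rm op}^2.\tag{8}$$

Consequently,

$$\widehat G(W)=\langle\nabla F(W;\xi),Z\rangle Z+\varrho,\qquad\|\varrho\|_{\rm op}\le\tfrac{L\mu}2\|Z\|_{\rm op}^3.\tag{9}$$

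### B.1 ESTIMATION AND DESCENT

**Lemma 1 (Snapshot error).** *If $M$ averages $B$ independent copies of $\widehat G(W)$, then*

$$\mathbb E\|M-\nabla F(W)\|_{\rm op}\le C\sqrt{n/B}\,\big(\|\nabla F(W)\|_F+\sigma\big)+CL\mu n^{3/2}.$$

**Proof.** By (F2), the remainders in (9) contribute at most $CL\mu n^{3/2}$. Let $G_i=\nabla F(W;\xi_i)$ and $\bar G_i=G_i/\|G_i\|_F$, taking any unit matrix if $G_i=0$. Put $\omega_i=\langle\bar G_i,Z_i\rangle$. With a fresh standard normal $\omega_i'$, define $Z_i'=Z_i+(\omega_i'-\omega_i)\bar G_i$. This matrix is standard Gaussian and independent of $(G_i,\omega_i)$, and

$$\langle G_i,Z_i\rangle Z_i=\omega_i(\omega_i-\omega_i')G_i+\omega_i\|G_i\|_FZ_i'.$$

Let $v^2=\|\nabla F(W)\|_F^2+\sigma^2$. The first term has mean $\nabla F(W)$ and Frobenius second moment at most $4v^2$. Its average therefore has expected error at most $2v/\sqrt B$.

Given all $(G_i,\omega_i)$, the average of the second terms has independent Gaussian entries of variance $B^{-2}\sum_i\omega_i^2\|G_i\|_F^2$. By (F2) and Jensen's inequality, its expected operator norm is at most $2v\sqrt{n/B}$. ∎

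**Lemma 2 (ZO-SGD progress).** *There is a universal $c_0>0$ such that, for $\alpha\le c_0/(Ln)$, the ZO-SGD iterates from a fixed $Y_0$ satisfy*

$$\mathbb EF(Y_{s+1})\le\mathbb EF(Y_s)-\tfrac\alpha2\mathbb E\|\nabla F(Y_s)\|_F^2+\alpha e,\qquad e=C(\alpha Ln\sigma^2+L^2\mu^2n^4).\tag{10}$$

*If $\tau\in\{0,1,\dots\}$ is an independent geometric variable with mean $S$, then*

$$\mathbb EF(Y_\tau)\le F(Y_0)-\tfrac{\alpha S}2\mathbb E\|\nabla F(Y_\tau)\|_F^2+\alpha Se.\tag{11}$$

**Proof.** Condition on $Y_s$ and write $G=\nabla F(Y_s)$. By (9), (F2) and Cauchy–Schwarz,

$$\|\mathbb E\widehat G-G\|_F\le CL\mu n^2,\qquad\mathbb E\|\widehat G\|_{\rm op}^2\le Cn(\|G\|_F^2+\sigma^2)+CL^2\mu^2n^3.$$

The first bound gives $\langle G,\mathbb E\widehat G\rangle\ge\frac34\|G\|_F^2-CL^2\mu^2n^4$. Substituting into (8) proves (10) when $c_0$ is small enough.

Multiply (10) by $\Pr(\tau>s)=S\Pr(\tau=s)$ and sum over $s<k$. The function values sum to $\mathbb EF(Y_{\min(\tau,k)})-F(Y_0)$. Let $k\to\infty$. Since $F$ is bounded below, Fatou's lemma and monotone convergence give (11). ∎

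**Lemma 3 (Displacement sketch).** *Let $\|\Delta\|_*\le\Lambda$. Suppose the probe at $(u,v)$ is a deterministic value within $\delta\|u\|\|v\|$ of $u^\top\Delta v$, where $\delta\le\Lambda/n^2$. Then Algorithm 2 uses at most $Cn$ probes in expectation, and*

$$\|\mathbb E\widehat\Delta-\Delta\|_F\le n\delta,\qquad\mathbb E\|\widehat\Delta\|_F^2\le C\Lambda^2.$$

**Proof.** Take $\Lambda=1$. Draw all Gaussian matrices in advance, so that every $A_j$, $\hat e_j$ and $\pi_j$ is defined and independent of $\upsilon$. Note that $\|A_J-\Delta\|_F\le n\delta\le\phi$. Write $s_i=s_i(\Delta)$, extended by zeros, and set

$$e_j=\phi+\|\Delta-A_j\|_F,\qquad t_0=\phi+\|\Delta\|_F,\qquad t_j=\phi+\Big(\sum_{i>4^{j-1}}s_i^2\Big)^{1/2}\quad(j\ge1).$$

*Step 1: the tails are summable.* This is a form of Stechkin's inequality. Grouping indices into the blocks $(4^{l-1},4^l]$ gives $t_j-\phi\le\sum_{l\ge j}2^ls_{4^{l-1}}$ for $j\ge1$. Hence

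$$\sum_{j\ge1}2^j(t_j-\phi)\le8\sum_{l\ge0}4^ls_{4^l}\le\tfrac{32}3\|\Delta\|_*.$$

Since $2^J\le2\sqrt m$ and $t_0\le2$, we obtain

$$\sum_{j<J}2^jt_j\le C.\tag{12}$$

*Step 2: the errors follow the tails.* We claim that, for $0\le j<J$,

$$e_j\ge t_{j+1},\qquad\mathbb Ee_j^2\le Ct_j^2.\tag{13}$$

The first inequality is the Eckart–Young bound, since $A_j$ has rank at most $4^j$. The second is immediate for $j=0$.

For $j\ge1$, let $k=4^{j-1}$ and let the columns of $V_1$ be the leading $k$ right singular vectors of $\Delta$. Put $\Delta_2=\Delta(I-V_1V_1^\top)$ and $\Omega_1=V_1^\top\Omega$. Write $Y=\Delta\Omega+E$, where $\|E\|_F\le\delta\sqrt m\|\Omega\|_F$. Since $\Omega_1\Omega_1^\dagger=I$ almost surely,

$$\|(I-QQ^\top)\Delta\|_F\le\|\Delta-Y\Omega_1^\dagger V_1^\top\|_F\le\|\Delta_2\|_F+\|\Delta_2\Omega\Omega_1^\dagger\|_F+\|E\Omega_1^\dagger\|_F.$$

The matrices $\Delta_2\Omega$ and $\Omega_1$ are independent. By (F3), the middle term has second moment at most $\|\Delta_2\|_F^2/2$.

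The product $\|\Omega\|_F\|\Omega_1^\dagger\|_F$ depends only on the direction of $\Omega$, so it is independent of $\|\Omega\|_F$. Therefore

$$\mathbb E\big[\|\Omega\|_F^2\|\Omega_1^\dagger\|_F^2\big]=\frac{\mathbb E\|\Omega_1^\dagger\|_F^2}{\mathbb E\|\Omega\|_F^{-2}}\le\tfrac12\cdot4kn\le mn.$$

It follows that $\mathbb E\|E\Omega_1^\dagger\|_F^2\le\delta^2m^2n\le\phi^2$. Probing $Q^\top\Delta$ adds an error of at most $n\delta\le\phi$. This proves (13).

*Step 3: the error estimates are reliable.* The second term of $\hat e_j$ dominates the probe error in $Y'$. Hence

$$\|(\Delta-A_j)\Omega'\|_F+\phi\le\hat e_j\le\|(\Delta-A_j)\Omega'\|_F+2n^{-3/2}\|\Omega'\|_F+\phi.$$

Given $A_j$, the variable $\|(\Delta-A_j)\Omega'\|_F^2$ is $\|\Delta-A_j\|_F^2$ times a convex combination of $\chi_3^2$ variables. Since $\mathbb E[1/\chi_3^2]=1$, Jensen's inequality yields

$$\mathbb E[\hat e_j\mid A_j]\le5e_j,\qquad\mathbb E[\hat e_j^{-1}\mid A_j]\le\min\{\phi^{-1},\|\Delta-A_j\|_F^{-1}\}\le2/e_j.\tag{14}$$

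*Step 4: cost.* Computing $\hat e_0$ takes $3m$ probes. Computing $A_{j+1}$ and the next error estimate takes at most $Cn4^j$ probes, and happens with probability $\mathbb E\pi_{j+1}\le C2^{-j}t_j$. By (12), the expected total is at most $Cn$.

*Step 5: moments.* Let $I_j=\mathbf 1\{\upsilon\le\pi_j\}/\pi_j$. Summation by parts gives

$$\widehat\Delta=A_J+\sum_{j<J}(I_{j+1}-I_j)(A_J-A_j).$$

Given the Gaussian matrices, $\mathbb EI_j=1$ and $\mathbb E[I_iI_j]=1/\pi_i$ for $i\le j$. The increments $I_{j+1}-I_j$ are thus centered and orthogonal, with second moments at most $1/\pi_{j+1}$. In particular, $\mathbb E\widehat\Delta=A_J$, which proves the bias bound. Since $\|A_J-A_j\|_F\le e_j$,

$$\mathbb E\|\widehat\Delta-A_J\|_F^2\le\sum_{j<J}\mathbb E\Big[e_j^2\Big(1+\sum_{i\le j}\frac{2^i}{\hat e_i}\Big)\Big]\le\sum_{j<J}\mathbb E\Big[e_j^2\Big(1+\sum_{i\le j}\frac{2^{i+1}}{e_i}\Big)\Big].$$

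The last step uses (14) and the fact that the approximations $A_j$ do not depend on the matrices $\Omega'$. For $i<j$, (13) gives $e_i\ge t_j$. The term $i=j$ equals $2^{j+1}e_j$. Thus the $j$th summand is at most $C(t_j^2+2^jt_j)$. Since $t_j\le2$, (12) completes the proof. ∎

### B.2 THE HARD INSTANCE

Fix smooth nondecreasing functions $\psi,h$ on $\mathbb R$ with these properties:

- $\psi=0$ on $(-\infty,2]$ and $\psi=1$ on $[3,\infty)$.
- $h=0$ on $(-\infty,1]$, $h'\ge3$ on $[2,5]$, and $h$ is constant on $[6,\infty)$.

Define $\rho_R(v)=(1-\psi(\|v\|^2/R^2))v$. This map is the identity on a neighborhood of the ball of radius $R$, and $\|\rho_R(v)\|\le\min\{\|v\|,2R\}$. Its first and second derivatives have norms at most $C_\rho$ and $C_\rho/R$, for a universal $C_\rho$. Put $R_1=2C_\rho+1$.

For $x\in\mathbb R^K$, let

$$\chi_j(x)=(1-\psi(x_j))\prod_{i<j}\psi(x_i).$$

This is the probability that trial $j$ is the first failure among independent trials with success probabilities $\psi(x_i)$. In particular, $\sum_j\chi_j\le1$.

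**Lemma 4 (Smooth selector).** *For $w\in[-1,1]^K$, the function $\chi_w=\sum_jw_j\chi_j$ satisfies $\|\nabla\chi_w\|\le C$ and $\|\nabla^2\chi_w\|_{\rm op}\le C$. Moreover, $\sum_j\|\nabla\chi_j\|^2\le C$.*

**Proof.** The function is multilinear in the variables $\psi_i=\psi(x_i)$. Its derivative in $\psi_j$ is $\prod_{l<j}\psi_l$ times a number in $[-2,2]$ that depends only on later variables. Also $(\psi')^2\le C(1-\psi)$, because $1-\psi$ is nonnegative and has a bounded second derivative. Hence

$$\|\nabla\chi_w\|^2\le C\sum_j(1-\psi_j)\prod_{l<j}\psi_l\le C.$$

The squared off-diagonal Hessian entries sum to at most

$$C\sum_{i<j}(1-\psi_i)(1-\psi_j)\prod_{l<j,\ l\ne i}\psi_l\le C,$$

since each summand is the probability that the first two failures occur at $i$ and $j$. The diagonal entries are bounded by $2\sup|\psi''|$. For the last claim, average $\|\nabla\chi_w\|^2$ over uniform signs $w$. ∎

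The instance has variables $z\in\mathbb R^{d_0}$ and $y\in\mathbb R^d$. Its hidden parameters are orthonormal vectors $u_1,\dots,u_K\in\mathbb R^{d_0}$ and *keys* $\theta_1,\dots,\theta_K\in\mathbb R^d$. Call the keys *regular* if $\|[\theta_1,\dots,\theta_K]\|_{\rm op}\le2$ and $\|\theta_j\|\ge1/2$ for every $j$.

A sample $\xi=(\zeta_1,\dots,\zeta_K)$ consists of independent $\mathcal N(0,I/d)$ vectors, each replaced by zero if its norm exceeds 2. Put $x_0=3$ and $x_j=\langle u_j,\rho_{R_0}(z)\rangle$. For a noise level $\varsigma\ge0$ and a radius $R\ge R_1$, define

$$\gamma_j(y)=\psi\big(24\langle\theta_j,\rho_{R_1}(y)\rangle\big),\qquad P(x,y)=\sum_{j=1}^K\psi(x_{j-1})\big[\beta_2h(x_j)+\gamma_j(y)h(x_j+3)\big],$$

$$\Phi(z,y;\xi)=\tfrac12\|z\|^2-P(x,y)+\beta_1\Big(\tfrac12\|y\|^2-\sum_{j=1}^K\chi_j(x)\langle\theta_j+\varsigma\zeta_j,\rho_R(y)\rangle\Big).\tag{15}$$

The population function $\Phi(z,y)$ is obtained by deleting the $\zeta_j$. Link $j$ of the chain is flat near $x_j=0$ until $y$ correlates with $\theta_j$.

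**Lemma 5 (Geometry).** *There are universal $\beta_1,\beta_2$ and $R_0/\sqrt K$ such that the following hold for regular keys.*

1. *$\Phi(0,0)-\min\Phi\le CK$.*
2. *The variances of $\nabla_z\Phi(z,y;\xi)$ and $\nabla_y\Phi(z,y;\xi)$ are at most $C\varsigma^2R^2/d$ and $C\varsigma^2$.*
3. *For every sample, the $zz$, $zy$ and $yy$ blocks of the Hessian have norms at most $C(1+\varsigma)R$, $C(1+\varsigma)$ and $C(1+\varsigma/R)$.*
4. *If $x_K\le1$, then $\max\{\|\nabla_z\Phi(z,y)\|,\|\nabla_y\Phi(z,y)\|\}\ge1$.*

**Proof.** The gate $\gamma_j$ and its derivatives vanish unless $\langle\theta_j,\rho_{R_1}(y)\rangle>1/12$. The squares of these inner products sum to at most $16R_1^2$. At any point, at most $(48R_1)^2$ gates therefore contribute. It follows that $\|\nabla_yP\|\le C_1$, with $C_1$ independent of $\beta_1,\beta_2,R_0$. The ungated part of $P$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. Once $\beta_2$ is fixed, we thus have

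$$0\le P\le CK,\qquad\|\nabla_xP\|\le C\sqrt K,\qquad\|\nabla^2P\|_{\rm op}\le C.\tag{16}$$

*Part 4 and the constants.* Suppose both gradient norms are less than 1. Let $\bar\theta=\sum_j\chi_j(x)\theta_j$, so that $\|\bar\theta\|\le2$. Choose $\beta_1=4(C_1+1)$. The condition on $\nabla_y\Phi$ gives $\|y-\nabla\rho_R(y)^\top\bar\theta\|\le1/4$. Hence $\|y\|\le R_1$. Both $\rho_R$ and $\rho_{R_1}$ are then the identity near $y$, and $\|y-\bar\theta\|\le1/4$.

By Lemma 4, $\beta_1\|\nabla_x\langle\bar\theta,y\rangle\|\le C_2$, with $C_2$ independent of $\beta_2,R_0$. Choose $\beta_2=C_2+2$. By (16), $\|\nabla_z\Phi-z\|\le C_3\sqrt K$, with $C_3$ independent of $R_0$. Choose $R_0=(C_3+1)\sqrt K$. Then $\|z\|\le R_0$, so $\rho_{R_0}$ is the identity near $z$.

Let $j$ be the first index with $x_j<3$, which exists because $x_K\le1$. Since $\psi$ and $h$ are nonnegative and nondecreasing,

$$\langle u_j,\nabla_z\Phi\rangle\le x_j-\beta_2h'(x_j)-\gamma_j(y)h'(x_j+3)-\beta_1\partial_{x_j}\langle\bar\theta,y\rangle.$$

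If $2<x_j<3$, the right side is at most $3-3\beta_2+C_2\le-1$. If $x_j\le2$, then $\bar\theta=\theta_j$ and $\partial_{x_j}\bar\theta=0$. In that case $\langle\theta_j,y\rangle\ge\|\theta_j\|(\|\theta_j\|-1/4)\ge1/8$, so $\gamma_j(y)=1$. The right side is then at most $x_j-h'(x_j+3)\le-1$. Both cases contradict $\|\nabla_z\Phi\|<1$.

*Part 1.* We have $\Phi(0,0)=0$ and $\Phi\ge\frac12\|z\|^2-CK+\beta_1(\frac12\|y\|^2-2\|y\|)$.

*Part 2.* The $\zeta_j$ are independent and centered, with covariance at most $I/d$. By Lemma 4, the variance in $z$ is at most

$$C\varsigma^2(R^2/d)\sum_j\|\nabla\chi_j\|^2\le C\varsigma^2R^2/d.$$

The noise in $\nabla_y\Phi$ has norm at most $2\beta_1C_\rho\varsigma$.

*Part 3.* The coefficients $\langle\theta_j+\varsigma\zeta_j,\rho_R(y)\rangle$ are bounded by $C(1+\varsigma)R$. Their first and second derivatives along unit vectors are bounded by $C(1+\varsigma)$ and $C(1+\varsigma)/R$. Lemma 4 and (16) give the stated bounds in the variables $(x,y)$. Composing with $\rho_{R_0}$ multiplies them by constants and adds at most $C(\sqrt K+(1+\varsigma)R)/R_0$ to the $zz$ block. ∎

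**Lemma 6 (Cost of one key).** *Let $\delta_0=1/(24R_1)$. There is a universal $c_1>0$ with the following property. Let $\theta,\zeta^{(1)},\zeta^{(2)},\dots$ be independent $\mathcal N(0,I/d)$ vectors. Suppose a procedure makes at most*

$$N_0=\lfloor c_1d(1+\varsigma^2)\rfloor$$

*adaptive measurements of the form $\langle\theta+\varsigma\zeta^{(i)},w\rangle$ and returns $v$ with $\|v\|\le1$. Then $\Pr(\langle\theta,v\rangle>\delta_0)\le Ce^{-cd}$.*

**Proof.** Fix the procedure's random seed. We may assume that $d$ exceeds a large constant. Each measurement is a linear functional determined by the earlier answers. By successive Gaussian conditioning, the posterior is the same as if these functionals had been fixed in advance. Write the posterior of $\theta$ as $\mathcal N(\hat\theta,\Sigma)$.

Let $\Pi_i$ project onto the span of the vectors measured on sample $i$, and let $\Pi=\sum_i\Pi_i$. For $\varsigma>0$,

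$$\Sigma=d^{-1}(I+\varsigma^{-2}\Pi)^{-1}.$$

For $\varsigma=0$, the matrix $d\Sigma$ projects onto the kernel of $\Pi$. The rank and trace of $\Pi$ are at most $N_0$. With $c_1=\delta_0^2/32$, we obtain $\Sigma\preceq I/d$ and

$$1-\operatorname{tr}\Sigma\le\frac{N_0}{d\max\{1,\varsigma^2\}}\le\frac{\delta_0^2}{16}.$$

Suppose that $\|\hat\theta\|\ge\delta_0/2$. By (F1), the conditional variance of $\|\theta\|$ is at most $1/d$. Its conditional mean is therefore at least

$$\big(\|\hat\theta\|^2+\operatorname{tr}\Sigma-1/d\big)^{1/2}\ge(1+\delta_0^2/8)^{1/2}=:1+2\delta_1.$$

By Chebyshev's inequality, $\|\theta\|>1+\delta_1$ with conditional probability at least $1/2$. Unconditionally, this event has probability at most $e^{-d\delta_1^2/2}$. Hence $\Pr(\|\hat\theta\|\ge\delta_0/2)\le2e^{-d\delta_1^2/2}$. Finally, $\Pr(\langle\theta-\hat\theta,v\rangle>\delta_0/2)\le e^{-d\delta_0^2/8}$. ∎

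**Lemma 7 (Cost of the chain).** *Suppose $\min\{d_0,d\}\ge CK\log(d(2+\varsigma))$ for a large enough $C$. For any algorithm making fewer than $KN_0$ queries to (15), there are $u_1,\dots,u_K$ and regular keys for which its output has $x_K\le1$ with probability at least $3/4$.*

**Proof.** Draw a uniformly random orthonormal frame and independent $\mathcal N(0,I/d)$ keys. Pad the run so that the output is query number $KN_0$. Split the queries into $K$ consecutive blocks of length $N_0$, and label the samples in order of first use.

Consider a simulated run in which the Gaussian vectors are not truncated and block $j$ is answered by a reduced form of (15). In $P$, keep only the terms $i<j$. In the last sum, keep the terms $i\le j$ and replace $\chi_j$ by $\prod_{i<j}\psi(x_i)$.

Call a query in block $j$ *quiet* if

$$x_i\le1\ \text{ for all }i\ge j,\qquad\langle\theta_j,\rho_{R_1}(y)\rangle\le1/12.$$

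At a quiet query, the simulated and true answers agree unless a sample vector was truncated. If all simulated queries are quiet and no vector is truncated, the two runs coincide by induction.

In the simulation, queries in block $j$ depend on the frame only through $u_1,\dots,u_{j-1}$. Conditional on these, each later $u_i$ is uniform on the unit sphere of a subspace of dimension at least $d_0/2$. Since $\|\rho_{R_0}(z)\|\le C\sqrt K$, (F4) gives $\Pr(x_i>1)\le e^{-cd_0/K}$.

Next, condition on everything except $\theta_j$ and the $j$th components of the samples. This fixes all blocks before $j$. Each answer in block $j$ is a known function of one measurement of the kind in Lemma 6. Applying that lemma to $v=\rho_{R_1}(y)/(2R_1)$ shows that the second quietness condition fails with probability at most $Ce^{-cd}$ at each query.

By (F1) and (F2), each sample vector is truncated with probability at most $e^{-d/2}$, and the keys are irregular with probability at most $CKe^{-cd}$. The total failure probability is at most

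$$CK^2N_0\big(e^{-cd_0/K}+e^{-cd}\big)\le1/4.$$

Outside this event, the keys are regular and the true output is quiet. Averaging over the hidden parameters proves the claim. ∎

## C CONVERGENCE THEOREMS

### C.1 DSZM

**Proof of Theorem 1.** Put $\lambda=\sqrt r/q$. The parameters satisfy

$$\lambda\le b\le\sqrt n,\qquad\lambda\sigma\le L\eta,\qquad\alpha S=\nu\lambda^2/L.$$

Epoch $k$ consists of the steps $k\nu\le t<\min\{(k+1)\nu,T\}$. There are at most $2T/\nu$ epochs. Let $g_k^2=\mathbb E\|\nabla F(W_{k\nu})\|_F^2$. By (11) and the choice of $\mu$,

$$\mathbb EF(W_{k\nu})\le\mathbb EF(X_{k\nu})-\frac{\nu\lambda^2}{2L}g_k^2+C\nu L\eta^2.\tag{17}$$

*Tracking.* Lemma 1 and (3) bound the snapshot error by

$$\mathbb E\|M_{k\nu}-\nabla F(W_{k\nu})\|_{p,r}\le C\lambda(g_k+\sigma)+CL\mu n^{5/2}\le C\lambda g_k+CL\eta.$$

Within an epoch, $\|W_t-W_{t-1}\|_{\rm op}\le\eta$. Lemma 3 thus applies to each sample, with $\Lambda=L\eta$ and $\delta=L\mu$. Each increment of $M_t-\nabla F(W_t)$ is the sum of two terms. One is a conditional bias of Frobenius norm at most $nL\mu$. The other is a martingale difference with Frobenius second moment at most $CL^2\eta^2/N$. By (3), every $t$ in epoch $k$ satisfies

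$$\mathbb E\|M_t-\nabla F(W_t)\|_{p,r}\le C\lambda g_k+CL\eta+b\nu nL\mu+CbL\eta\sqrt{\nu/N}\le C\lambda g_k+CL\eta.\tag{18}$$

*Descent.* By (4) and (8),

$$F(X_{t+1})\le F(W_t)-\eta\|\nabla F(W_t)\|_{p,r}+2\eta\|M_t-\nabla F(W_t)\|_{p,r}+\tfrac12L\eta^2.$$

Take expectations, insert (18), and apply Young's inequality to $C\eta\lambda g_k$. This gives

$$\mathbb EF(X_{t+1})\le\mathbb EF(W_t)-\eta\,\mathbb E\|\nabla F(W_t)\|_{p,r}+\frac{\lambda^2}{2L}g_k^2+CL\eta^2.\tag{19}$$

Since $F$ is bounded below, (17) and (19) show inductively that all these expectations are finite. Sum both inequalities over all epochs and steps. The negative terms in (17) absorb the terms in $g_k^2$ from (19), leaving

$$\eta\sum_{t<T}\mathbb E\|\nabla F(W_t)\|_{p,r}\le H+CTL\eta^2.$$

This proves (5).

*Queries.* Each epoch spends $2S+2B\le Cnb^2(\nu+q^2)$ expected queries on ZO-SGD and the snapshot. Each other step spends at most $CnN\le Cnb^2\nu$. The total is at most

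$$Cnb^2\big(T\nu+Tq^2/\nu\big)\le Cnb^2(Tq+q^2).$$

For $p=1$ and the stated $T$, we have $b^2=r$, $L\eta\asymp\epsilon$ and $q\asymp1+\sqrt r\sigma/\epsilon$. This gives (6). ∎

### C.2 MINIMAX QUERY COMPLEXITY

**Proof of Theorem 2, upper bound.** Suppose first that $\kappa>\sqrt r/b^2$. Then $\kappa>1/b$. Theorem 1 with $T=\lceil C^2T_\epsilon\rceil$ has $q\le C\sqrt r\kappa$, so it uses at most $Cnb^2(T_\epsilon\sqrt r\kappa+r\kappa^2)\le C\mathcal R$ expected queries.

If $\kappa\le\sqrt r/b^2$, run ZO-SGD for $\lceil4Hb^2/(\alpha\epsilon^2)\rceil$ steps with

$$\alpha=\frac{c}{Ln(1+b^2\kappa^2)},\qquad\mu=\frac{c\epsilon}{bLn^2}.$$

By (10), a uniformly chosen iterate has $\mathbb E\|\nabla F\|_F^2\le\epsilon^2/b^2$. By (3), it meets the target. The cost is at most $Cnb^2T_\epsilon(1+b^2\kappa^2)\le C\mathcal R$. ∎

**Proof of Theorem 2, lower bound.** Translate so that $X_0=0$. The hypotheses make $n$ larger than any prescribed constant when $C_0$ is large.

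*Embedding.* Let $d_0=\lfloor n/2\rfloor$, and let $z(W)$ be the first $d_0$ entries of the first row of $W$. Consider the matrices supported on the first $r$ rows and last $n-d_0$ columns. On their Frobenius unit sphere,

$$b\ge\|Y\|_{p,r}\ge r^{1/p-1}\|Y\|_*\ge r^{1/p-1}/\|Y\|_{\rm op}.$$

The mean of $\|Y\|_{\rm op}$ on this sphere is $\mathbb E\|Z\|_{\rm op}/\mathbb E\|Z\|_F\le C/\sqrt r$, where $Z$ is a standard Gaussian block. By Jensen's inequality, the mean of $\|Y\|_{p,r}$ is at least $cb$. Thus (F5) gives a subspace $\mathcal E$ of dimension $d\ge crn$ on which $\|Y\|_{p,r}\ge cb\|Y\|_F$. Let $y(W)\in\mathbb R^d$ be the orthonormal coordinates of the projection of $W$ onto $\mathcal E$.

For regular keys, set $R=R_1\sqrt r/b$ and define

$$F(W;\xi)=a\ell\,\Phi\Big(\frac{b\,z(W)}\ell,\frac{y(W)}\ell;\xi\Big).$$

We choose $a,\varsigma,\ell,K$ in that order.

*Gradient size.* The gradient consists of the row block $ab\nabla_z\Phi$ and the element of $\mathcal E$ with coordinates $a\nabla_y\Phi$. They occupy different columns, and deleting columns cannot increase singular values. Take $a=C\epsilon/b$. Lemma 5(4) then gives

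$$x_K\le1\quad\Longrightarrow\quad\|\nabla F(W)\|_{p,r}\ge3\epsilon.\tag{20}$$

*Variance.* By Lemma 5(2), the variance is at most $Ca^2\varsigma^2(1+b^2R^2/d)\le Ca^2\varsigma^2$. Taking $\varsigma=cb\kappa$ ensures Assumption 2.

*Smoothness.* If $\|Y\|_{\rm op}\le1$, then $\|z(Y)\|\le1$ and $\|y(Y)\|\le\sqrt r$. For two such directions, Lemma 5(3) gives

$$|\nabla^2F(W;\xi)[Y,Y']|\le\frac{Ca}\ell\Big[b^2(1+\varsigma)R+b\sqrt r(1+\varsigma)+r\Big(1+\frac\varsigma R\Big)\Big]\le\frac{Ca}\ell\big(r+b\sqrt r\,\varsigma\big).$$

By duality, the choice $\ell=Ca(r+b\sqrt r\varsigma)/L$ ensures Assumption 1 for every sample.

*Gap.* By Lemma 5(1), the gap is at most $Ca\ell K\le CK(\epsilon^2/L)(r/b^2+\sqrt r\kappa)$. Assumption 3 therefore holds with

$$K=\Big\lfloor\frac{c\,T_\epsilon}{r/b^2+\sqrt r\,\kappa}\Big\rfloor.$$

*The case $K\ge1$.* We have $K\le b^2T_\epsilon/r$ and $\log(d(2+\varsigma))\le3\log(n(2+\kappa))$. Thus (7) implies the hypothesis of Lemma 7.

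Suppose an algorithm makes at most $KN_0/4$ expected queries on every admissible instance. Cut it off before query $KN_0$, with an arbitrary output, and apply Lemma 7. On the resulting instance, Markov's inequality shows that the cutoff occurs with probability at most $1/4$. The original output therefore has $x_K\le1$ with probability at least $1/2$. By (20), its expected gradient norm exceeds $\epsilon$. Hence $\mathcal Q\ge KN_0/4$.

*The case $K=0$.* Draw $\theta\sim\mathcal N(0,I/d)$ and use untruncated samples $\zeta\sim\mathcal N(0,I/d)$. Set

$$\Phi_0(y;\zeta)=2\|y\|^2-4\langle\theta+\varsigma\zeta,y\rangle,\qquad F(W;\zeta)=a\ell\,\Phi_0(y(W)/\ell;\zeta),\qquad\ell=4ar/L.$$

Assumption 1 holds. The variance is $16a^2\varsigma^2$, which is at most $\sigma^2$ when the constant in $\varsigma$ is small. With probability at least $1-Ce^{-cd}$, we have $1/2\le\|\theta\|\le2$. The gap is then at most $32a^2r/L\le H$, because $T_\epsilon\ge C_0r/b^2$.

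For such $\theta$, the inequality $\|\nabla F\|_{p,r}<3\epsilon$ forces $\|y-\theta\|<1/4$ at the argument $y$ of $\Phi_0$. Therefore

$$\langle\theta,y/\|y\|\rangle\ge\sqrt{\|\theta\|^2-1/16}>\delta_0.$$

By Lemma 6, an algorithm with fewer than $N_0$ queries achieves this with probability at most $Ce^{-cd}$. Averaging over $\theta$ and using the same cutoff argument gives $\mathcal Q\ge N_0/4$.

*Combining the cases.* Since $N_0\ge crn(1+b^2\kappa^2)$, we have

$$\mathcal Q\ge c\,rn(1+b^2\kappa^2)\Big(1+\frac{T_\epsilon}{r/b^2+\sqrt r\kappa}\Big)\ge c\,nb^2\Big[r\kappa^2+T_\epsilon\,\frac{1+b^2\kappa^2}{1+b^2\kappa/\sqrt r}\Big].$$

If $\kappa\le\sqrt r/b^2$, the last fraction is at least $(1+b^2\kappa^2)/2$. Otherwise it is at least $\sqrt r\kappa/2$, and $\sqrt r\kappa>1$. In both cases, $\mathcal Q\ge c\mathcal R$. ∎
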